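# The price of adaptation to unknown smoothness in kernel-based quadrature

Claude

*Autonomous unpublished manuscript*

## Abstract

For integration against the uniform distribution, one quadrature rule can attain the optimal rate in a whole range of Sobolev spaces, so the smoothness of the integrand need not be known. We show that this fails for other distributions, and we determine the cost. Let $E_n(s)$ be the smallest worst case error of an $n$-point rule in $W_2^s$, and suppose that it decays at a regular polynomial speed. To match $E_n(s)$ for all $s$ in an interval, a single rule needs order $n\kappa_n$ points, where $\kappa_n$ is the number of chords required to follow the graph of $s\mapsto\log E_n(s)$ within a constant. (If the interval contains an order with $s-d/2\in\mathbb N$, the formula is proved up to an additive term $n\log\log n$.) The factor $\kappa_n$ is always $O(\sqrt{\log n})$. The cost factor is of exact order $\log\log n$ for Student distributions when the interval contains their transition order, and of exact order $\sqrt{\log n}$ for biased Bernoulli measures. For the latter, a set of smoothness orders admits a common rate-optimal sequence of deterministic rules if and only if it is countable.

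## 1 Introduction

A quadrature rule estimates the integral of a function $f$ against a known probability distribution $P$ from finitely many values:
$$\sum_{i=1}^n w_if(x_i)\approx\int f\,dP .$$
Kernel-based rules choose the points and weights so that the worst case error in a reproducing kernel Hilbert space (RKHS) is small. With a Matérn kernel this space is a Sobolev space $W_2^s$. The order $s$ is a real parameter, and the user seldom knows its correct value.

Kanagawa, Sriperumbudur and Fukumizu [1] studied what happens when the order is overestimated. Suppose that a rule has error $O(n^{-b})$ in $W_2^r$ and has stable weights or separated points. They proved, for arbitrary $P$, that its error is $O(n^{-bs/r})$ for integrands in $C_0^s\cap W_2^s$ with $s\le r$. Inserting the classical exponent $b=r/d$, they concluded that an upper bound on the smoothness suffices for the optimal rate.

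Their theorems allow any $P$, but this last step uses the particular exponent $s/d$, and optimal exponents depend on $P$. We therefore ask: *for which distributions can one rule be optimal for all smoothness orders in a range, and how many additional points are needed when it cannot?*

**Contributions.**

- In Section 4 we splice arbitrary rules, deterministic or random, into one rule that inherits all their guarantees. For every $P$, countably many orders can be served without loss in polynomial rates, and an interval of orders costs at most a factor $\sqrt{\log n}$ in the number of points.
- In Section 5 we show that the cost can be read off from the curve $s\mapsto\log E_n(s)$, with no geometric assumption on $P$. In particular, if $E_n(s)\asymp n^{-b(s)}$, then adaptation is free if and only if $b$ is piecewise affine.
- We compute the cost for Bernoulli measures, where randomization does not reduce it, and for Student distributions.

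Sections 2 and 3 set up the problem. The proofs are in the appendices.

**Related work.** Earlier results on adaptivity are positive ones for uniform or similarly regular measures. Brandolini et al. [3] proved that on a compact manifold a positive rule that is optimal for one Sobolev order is optimal for all lower orders above $d/2$. The analysis of [1] was extended in [2], and rules that are optimal or nearly optimal in many spaces on the cube were built in [4, 5].

For non-uniform $P$ the closest work is that of Bandoni, Robert and Stoehr [6], whose rate-optimal designs depend on the Sobolev order. They found the optimal exponent for Student distributions and left a logarithmic gap at the transition order, which Theorem 5 also closes. Approximation rates at a fixed order for singular measures go back to Birman and Solomyak [7]; see also [8]. Our examples use their type of partition. The use of a quantizer at the wrong exponent is studied in [9]. I know of no earlier lower bound on the cost of adapting a quadrature rule to the Sobolev order.

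Several ideas are borrowed. A logarithmic cost of adaptation is familiar from estimation with noise [10], whereas the observations here are exact. Splicing is a multilevel method [12] built on a standard sampling description of Sobolev spaces [13]. The square root comes from polygonal approximation of convex curves [14], and a similar count of exponents occurs in optimization for all $L_p$ norms at once [15]. The lower bound for random rules follows Rissanen's argument in universal coding [11].

**Notation.** Fix $d/2<s_0<r$ and let $\mathcal S:=[s_0,r]$. For $s\in\mathcal S$ we write $a:=s-d/2$, and we call $s$ *critical* if $a$ is an integer. Logarithms are in base 2, and $Pf:=\int f\,dP$. Constants, including those implicit in $\asymp$, never depend on $n$, and they are uniform in $s\in\mathcal S$ unless stated otherwise.

## 2 Quadrature rules in Sobolev spaces

The space $W_2^s=W_2^s(\mathbb R^d)$ has norm $\|f\|_s^2=\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. A *rule* is a functional $Af=\sum_iw_if(x_i)$ with real weights. Rules are deterministic unless called random. We write $\#A$ for the number of points (the maximal number, for a random rule) and set
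$$e(A;s):=\sup_{\|f\|_s\le1}\mathbb E\,|Pf-Af| .$$
For a deterministic rule this is the $W_2^{-s}$ norm of the measure $P-A$. By Hölder's inequality,
$$s\mapsto\log e(A;s)\ \text{ is convex and nonincreasing.}\tag{1}$$

On a finite set $X$ the best weights are those of Bayesian quadrature. By orthogonal projection in the RKHS, their error is
$$e(X;s):=\sup\{|Pf|:\ \|f\|_s\le1,\ f|_X=0\}.\tag{2}$$
The $n$-th minimal error is $E_n(s):=\inf_{|X|\le n}e(X;s)$.

## 3 Setting and objective

We compare a user who knows only that $s\in\mathcal S$ with one who knows $s$ and may use $n$ points. Fix a tolerance $M\ge1$ and define
$$N_n:=\min\{\#A:\ e(A;s)\le ME_n(s)\text{ for all }s\in\mathcal S\},$$
$$N_n^\circ:=\min\{|X|:\ e(X;s)\le ME_n(s)\text{ for all }s\in\mathcal S\}.$$
Our aim is to find the order of $N_n/n$, which we call the *price of adaptation*.

Clearly $N_n^\circ\le N_n$. We prove lower bounds for $N_n^\circ$, so they hold even if $s$ is revealed before the weights are computed. They also hold for the worst case error of deterministic sequential or nonlinear methods, such as those that estimate $s$. Indeed, if such a method samples the zero function on $X$, it cannot distinguish $f$ from $-f$ when $f|_X=0$.

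## 4 Analysis 1: Upper bounds for an arbitrary distribution

In this section $P$ is any Borel probability measure on $\mathbb R^d$.

**Theorem 1.** *Let $\emptyset\ne S\subset\mathcal S$ and $L\ge1$. For each $s\in S$ let $A_s$ be a rule, possibly random, with $e(A_s;s)\le\varepsilon_s$, where $\varepsilon_s\ge2^{-L}$. Then there are a set $T\subset S$ with $|T|\le C\sqrt L$ and a rule $A$ such that*
$$\#A\le C\sum_{t\in T}\#A_t,\qquad e(A;s)\le C\varepsilon_s\quad\text{for all }s\in S .$$
*The constant $C$ depends only on $d,s_0,r$. If all $A_s$ are deterministic, so is $A$.*

**Corollary 1.** *(a) For every $\lambda>0$ and $n\ge2$ there is a rule with at most $C_\lambda n\sqrt{\log n}$ points such that $e(A;s)\le C(E_n(s)+n^{-\lambda})$ for all $s\in\mathcal S$.*

*(b) Let $S\subset\mathcal S$ be countable, and suppose that $E_n(s)=O(n^{-b(s)})$ for each $s\in S$. Then there are rules $P_n$ with $\#P_n\le n$ and $e(P_n;s)=O(n^{-b(s)})$ for each $s\in S$. In this part the constants may depend on $s$.*

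**Remark 1.** (a) No condition is placed on the weights or the separation of the rules $A_s$. Each of them is applied only to a band of scales of the integrand.

(b) By Corollary 1(b), a suitable rule serves all the integer orders in $\mathcal S$ at once. The obstruction below therefore cannot be seen with the integer orders used in [1].

## 5 Analysis 2: The exact price

### 5.1 Assumption on the minimal errors

**Assumption 1.** *The errors $E_n(s)$ are positive, and there are $C_0,b_1,b_2>0$ such that*
$$C_0^{-1}(n/m)^{b_1}\le E_m(s)/E_n(s)\le C_0(n/m)^{b_2}\qquad(1\le m\le n,\ s\in\mathcal S).$$

This covers power laws, with or without logarithmic factors.

Put $\psi_n(s):=\log E_n(s)$. For $\tau>0$, let $\kappa_n(\tau)$ be the least number of intervals into which $\mathcal S$ can be cut so that, on each of them, the chord of $\psi_n$ lies below $\psi_n+\tau$.

### 5.2 Result: The price is the number of chords

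**Theorem 2.** *Let Assumption 1 hold. Fix $M\ge1$ and any sufficiently large $\tau$, and write $\kappa_n=\kappa_n(\tau)$. Then $\kappa_n=O(\sqrt{\log n})$, and for all large $n$,*
$$c\,n\,(\kappa_n-C\log\log n)\le N_n^\circ\le N_n\le Cn\kappa_n .$$
*If $\mathcal S$ contains no critical order, then $N_n^\circ\asymp N_n\asymp n\kappa_n$.*

For power laws the following conclusions hold whether or not $\mathcal S$ contains critical orders.

**Theorem 3.** *Suppose that $E_n(s)\asymp n^{-b(s)}$ on $\mathcal S$, with $b>0$. Then $b$ is concave, and:*

*(a) If $b$ is piecewise affine with finitely many pieces, then $N_n=O(n)$. Otherwise $N_n^\circ/n\to\infty$.*

*(b) If $b$ is $C^2$ with $b''<0$ on some subinterval, then $N_n^\circ\asymp N_n\asymp n\sqrt{\log n}$.*

*(c) Let $b$ be strictly concave and $S\subset\mathcal S$. There are rules $P_n$ with $\#P_n\le n$ such that*
$$|P_nf-Pf|=O(n^{-b(s)})\quad\text{for each }s\in S\text{ and each }f\in W_2^s,$$
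*with constants depending on $s$ and $f$, if and only if $S$ is at most countable.*

**Remark 2.** The proof shows that a design that is optimal at order $s$ must place a fixed fraction of its points at spacing $n^{-b'(s)+o(1)}$. For the uniform distribution $b'=1/d$, so all orders ask for the same spacing. When $b'$ varies, different orders need different points.

### 5.3 Examples

**Bernoulli measures.** Let $p\in(0,1)$ with $p\ne\frac12$. Let $P$ be the law of a point in $[0,1)^d$ whose binary digits, in all coordinates, are independent and equal to 1 with probability $p$. Define $\gamma=\gamma(s)>1$ by
$$d\gamma\log\big(p^{1/\gamma}+(1-p)^{1/\gamma}\big)=s-d/2 .\tag{3}$$

**Theorem 4.** *For this $P$ we have $E_n(s)\asymp n^{1/2-\gamma(s)}$ and $\gamma''<0$. Hence $N_n^\circ\asymp N_n\asymp n\sqrt{\log n}$, and Theorem 3(c) applies.*

*The minimal error of random $n$-point rules has order $n^{-\gamma(s)}$. The least number of points of a single random rule with $e(A;s)\le Mn^{-\gamma(s)}$ for all $s\in\mathcal S$ again has order $n\sqrt{\log n}$.*

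**Student distributions.** A smooth bounded density does not guarantee free adaptation. Let $P$ have a density comparable to $(1+|x|)^{-d-\nu}$ with $\nu>0$, and put $s_*:=\nu+d/2$.

**Theorem 5.** *For this $P$,*
$$E_n(s)\asymp n^{-\min(s,s_*)/d}\,\min\Big\{\log 2n,\ 1+\frac1{|s-s_*|}\Big\}^{1/2+s/d}.\tag{4}$$
*If $s_*\in\mathcal S$, then $N_n^\circ\asymp N_n\asymp n\log\log n$. Otherwise $N_n=O(n)$.*

For the Cauchy distribution on the line, $s_*=3/2$.

## 6 Conclusions

Whether kernel quadrature adapts to unknown smoothness for free depends on the distribution, through the shape of the curve $s\mapsto\log E_n(s)$. Under Assumption 1 the largest possible price is $\sqrt{\log n}$. I do not know whether the term $\log\log n$ in Theorem 2 is needed at critical orders. The spliced rules may have negative weights, and the arguments do not cover tensor product spaces such as multivariate Korobov spaces.

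## A Proof of Theorem 1

### A.1 Sampling at several scales

A dyadic cube of level $j(Q)=j\ge0$ is a set $Q=2^{-j}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. Its concentric dilate by a factor $R$ is $RQ$.

Fix an integer $\ell>r$. Choose $\varphi\in C_c^\infty$ such that $\sum_kq(k)\varphi(x-k)=q(x)$ for all polynomials $q$ of degree less than $\ell$. To obtain one, patch the tensor Lagrange interpolants on the sets $k+\{0,\dots,\ell-1\}^d$ with a smooth shift-invariant partition of unity. Put
$$I_jf:=\sum_kf(2^{-j}k)\,\varphi(2^j\cdot-k),\qquad I_{-1}:=0,\qquad\Delta_j:=I_j-I_{j-1}.$$
On a set of diameter $O(2^{-j})$, the function $I_jf$ depends on only $O(1)$ values of $f$. For $Q$ of level $j$ define
$$\omega_Q(f):=\max_{|\alpha|\le\ell}2^{-j|\alpha|}\sup_{3Q}|\partial^\alpha\Delta_jf|,\qquad[g]_j:=\|g\|_0+2^{-j\ell}\|g\|_\ell .$$
The next lemma is standard. We include the proof because the constants must be uniform in the orders.

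**Lemma 1.** *Let $s,t\in\mathcal S$ and $f\in W_2^s$. Then $f=\sum_j\Delta_jf$ uniformly, and:*

*(a) $\sum_Q4^{j(Q)a}\omega_Q(f)^2\le C\|f\|_s^2$;*

*(b) $\|\sum_jg_j\|_t^2\le C\sum_j4^{jt}[g_j]_j^2$ for any functions $g_j\in W_2^\ell$;*

*(c) $\|\sum_{j\in B}\Delta_jf\|_t\le C\sup_{j\in B}2^{j(t-s)}\|f\|_s$ for any set $B$ of levels.*

*Proof.* Since $f$ is uniformly continuous and $I_j$ reproduces constants, $I_jf\to f$ uniformly. Write $f^{(i)}$ for the part of $f$ with frequencies $2^{i-1}<|\xi|\le2^i$, or $|\xi|\le1$ if $i=0$.

(a) Suppose that $\hat g$ is supported in $|\xi|\le2^i$. Then $\|\partial^\alpha g\|_0\le2^{i|\alpha|}\|g\|_0$, and the Sobolev inequality on cubes of level $\max(i,j)$ gives
$$\sum_{j(Q)=j}\sup_{RQ}|g|^2\le C_R\,2^{d\max(i,j)}\|g\|_0^2 .$$
For a suitable fixed $R$ we have $\omega_Q(g)\le C\sup_{RQ}|g|$. If $j\ge1$, then $\Delta_j$ annihilates polynomials of degree less than $\ell$, so also $\omega_Q(g)\le C2^{-j\ell}\max_{|\alpha|=\ell}\sup_{RQ}|\partial^\alpha g|$. Using the first bound for $i\ge j$ and the second for $i<j$, we get
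$$2^{ja}\Big(\sum_{j(Q)=j}\omega_Q(f^{(i)})^2\Big)^{1/2}\le C\,2^{-|i-j|\min(a,\ell-s)}\,2^{is}\|f^{(i)}\|_0 .$$
Sum over $i$ and apply Young's inequality for sequences.

(b) We have $\|g_j^{(i)}\|_0\le C\min(1,2^{(j-i)\ell})[g_j]_j$. Hence $2^{it}\|g_j^{(i)}\|_0\le C2^{-|i-j|\min(t,\ell-t)}2^{jt}[g_j]_j$, and Young's inequality applies again.

(c) Combine (a) and (b) with $[\Delta_jf]_j^2\le C2^{-jd}\sum_{j(Q)=j}\omega_Q(f)^2$. ∎

Part (a) also gives
$$\sup|f-I_Hf|\le C2^{-Ha}\|f\|_s .\tag{5}$$

The *gap* of a convex function on an interval is the maximum of its chord minus the function.

**Lemma 2.** *Let $\Phi$ be convex on a compact interval $K$, with slopes in an interval of length $\sigma$, and let $G>0$. Then $K$ can be cut into at most $1+\sqrt{|K|\sigma/G}$ intervals such that the last has gap at most $G$ and all the others have gap exactly $G$.*

*Proof.* The gap is continuous in the endpoints, so we may cut from left to right. If the slope increases by $\sigma_i$ inside a piece $K_i$ of gap $G$, then $G\le|K_i|\sigma_i$. By Cauchy–Schwarz, $\sum_i\sqrt{|K_i|\sigma_i}\le\sqrt{|K|\sigma}$. ∎

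### A.2 Splicing

*Proof of Theorem 1.* Let $H:=\lceil L/(s_0-d/2)\rceil$. For real $j\in[0,H]$ define
$$\lambda_s(j):=-js-\log\varepsilon_s,\qquad\Phi(j):=\sup_{s\in S}\lambda_s(j),\qquad g_s:=\Phi-\lambda_s\ge0 .$$
The function $\Phi$ is finite and convex, with slopes in $[-r,-s_0]$. Lemma 2 with $G=1$ cuts $[0,H]$ into at most $C\sqrt L$ intervals $K_i$.

Choose $t_i\in S$ with $g_{t_i}\le1$ at the midpoint of $K_i$, and let $T:=\{t_i\}$. On $K_i$, the chord of $\Phi$ minus $\lambda_{t_i}$ is affine and nonnegative, and it is at most 2 at the midpoint. Therefore
$$g_{t_i}\le4\quad\text{on }K_i .\tag{6}$$

Now fix $s\in S$, and let $K_{i_0}$ contain a minimizer of $g_s$. The function $g_s$ has the same gaps as $\Phi$ and is monotone on each $K_i$ with $i\ne i_0$. It therefore changes by at least 1 across each such interval of gap 1. Thus $\min_{K_i}g_s\ge|i-i_0|-1$, and
$$\sum_i2^{-\min_{K_i}g_s}\le5 .\tag{7}$$

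Assign each integer in $[0,H]$ to the first $K_i$ containing it, and let $\Pi_i$ be the sum of the $\Delta_j$ assigned to $K_i$. Define
$$Af:=\sum_iA_{t_i}(\Pi_if).$$
Each $\Pi_i$ telescopes to a difference of two operators $I_j$, so one value of $\Pi_if$ requires $O(1)$ values of $f$. By (6) and (7), each $t\in T$ equals $t_i$ for at most 80 indices. Hence $\#A\le C\sum_{t\in T}\#A_t$.

Let $\|f\|_s\le1$. We have $Pf-Af=P(f-I_Hf)+\sum_i(P-A_{t_i})\Pi_if$. By (5) and Lemma 1(c),
$$\mathbb E|Pf-Af|\le C2^{-L}+C\sum_i\varepsilon_{t_i}\max_{j\in K_i}2^{j(t_i-s)}=C2^{-L}+C\varepsilon_s\sum_i\max_{K_i}2^{g_{t_i}-g_s}.$$
By (6) and (7), this is at most $C\varepsilon_s$. ∎

*Proof of Corollary 1.* For (a), take $n$-point rules and $\varepsilon_s=E_n(s)+n^{-\lambda}$. For (b), write $S=\{t_1,t_2,\dots\}$ and put $n_k:=\lfloor n/(C2^k)\rfloor$, with $C$ from Theorem 1. Apply that theorem to the finitely many $t_k$ with $n_k\ge1$, using $n_k$-point rules and $\varepsilon_{t_k}=E_{n_k}(t_k)+n^{-b(t_k)}$. ∎

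## B Proof of Theorem 2

### B.1 The shape of the error curve

**Lemma 3.** *Under Assumption 1, for each $n\ge2$ there is a convex nonincreasing function $\Psi$ on $\mathcal S$, with Lipschitz constant $H=O(\log n)$, such that $\Psi\le\psi_n\le\Psi+C$.*

*Proof.* Apply Theorem 1 to nearly optimal $n$-point rules for two orders. The result has at most $Cn$ points. By (1) and Assumption 1, $\psi_n$ exceeds each of its chords by at most a constant. So its greatest convex minorant $\Psi_0$ satisfies $\psi_n\le\Psi_0+C$.

By Assumption 1 we can choose a positive integer $H=O(\log n)$ with $2^{-H(s_0-d/2)}\le E_n(r)$. Let $s\le t$, and let $A$ be an $n$-point rule with $e(A;t)\le2E_n(t)$. The rule $A\circ I_H$ has at most $Cn$ points. By (5) and Lemma 1(c), its error in $W_2^s$ is at most $C2^{H(t-s)}E_n(t)$. Hence
$$\psi_n(s)\le\psi_n(t)+H|t-s|+C .$$
For $s>t$ the same inequality holds by monotonicity.

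Take $\Psi(s):=\inf_{t\in\mathcal S}\{\Psi_0(t)+H|t-s|\}$. This function is convex and $H$-Lipschitz, and it satisfies the stated bounds. Its minimum is attained at $r$, so it is nonincreasing. ∎

### B.2 Locating the scales that an order requires

Given a finite set $X$, choose nested subsets $X[0]\subset X[1]\subset\cdots$, where $X[j]$ is maximal among the subsets of $X$ with pairwise distances at least $2^{-j}$. The *level* of $x\in X$ is the least $j$ with $x\in X[j]$. We fix this choice once for each $X$.

The next lemma is the main step. It replaces $X$ by a set whose size counts only the points of $X$ in a given range of levels, together with an auxiliary set $Y$.

**Lemma 4.** *Let $s_-<s<s_+$ lie in $\mathcal S$, with $\delta:=s_+-s_-\le\operatorname{dist}(a,\mathbb Z)$. Let $U\ge0$ and $V\ge U+4/\delta$ be integers. For all finite sets $X,Y$ there is a set $Z\supset Y$ such that*
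$$|Z|\le C\big(|Y|+|X[V]\setminus X[U]|\big),$$
$$e(Z;s)\le C\Big(e(X;s)+2^{U(s_+-s)}e(Y;s_+)+2^{V(s_--s)}e(Y;s_-)\Big).$$
*The constant $C$ depends only on $d,s_0,r$.*

*Proof.* **Construction of $Z$.** Put $D:=Y\cup(X[V]\setminus X[U])$ and
$$\Gamma:=\{y\in X[U]:\operatorname{dist}(y,D)\ge2^{-U}\},\qquad D':=D\cup(X[U]\setminus\Gamma).$$
Since $X[U]$ is $2^{-U}$-separated, $|D'|\le C|D|$. Each $y\in\Gamma$ is at distance at least $2^{-U}$ from every other point of $\Gamma\cup D'$. Each point of $X$ is within $2^{-V}$ of $\Gamma\cup D'$.

Let $w:=\lceil1/\delta\rceil$, $u:=U+w+1$ and $v:=V-w$. Since $\delta\le\frac12$, we have $u\le v$ and $(w+1)\delta\le2$. Let $\mathcal N$ be the closed $2^{-V}$-neighbourhood of $D'$. Let $Z$ consist of $Y$ and the grid points that determine $I_uf$ and $I_vf$ on $\mathcal N$. Then $|Z|\le C|D|$.

**Estimates near $\Gamma$.** Let $\|f\|_s\le1$ and $f|_Z=0$. Put $h:=I_vf-I_uf$. For $y\in\Gamma$, let $Q_i(y)$ be the cube of level $i$ containing $y$, and set
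$$\beta_y^2:=\sum_{u<i\le v}4^{ia}\omega_{Q_i(y)}(f)^2 .$$
Each of these cubes contains $O(1)$ points of $\Gamma$, so $\sum_y\beta_y^2\le C$ by Lemma 1(a). Since $\big||\alpha|-a\big|\ge\delta$, Cauchy–Schwarz gives, on the ball $B(y,2^{-v})$,
$$|\partial^\alpha h|\le C\sqrt w\,\beta_y\times\begin{cases}2^{u(|\alpha|-a)},&|\alpha|<a,\\2^{v(|\alpha|-a)},&a<|\alpha|\le\ell.\end{cases}\tag{8}$$

Let $q_y$ be the Taylor polynomial of $h$ at $y$ of degree $\lfloor a\rfloor$. Fix a smooth $\eta$ that equals 1 on the closed unit ball and is supported in the open ball of radius 2. Define two families of $w$ functions each:
$$g_j^+:=\sum_{y\in\Gamma}\eta(2^j(\cdot-y))\,q_y\quad(U+2\le j\le u),$$
$$g_j^-:=\sum_{y\in\Gamma}\eta(2^j(\cdot-y))\,(h-q_y)\quad(v<j\le V).$$
The summand at $y$ is supported in $B(y,2^{1-j})\subset B(y,2^{-U-1})$, and the latter balls are disjoint.

For $|\alpha|\le\ell$, the derivative $\partial^\alpha$ of this summand is bounded by $C\sqrt w\,\beta_y2^{j(|\alpha|-a)}$. For $g_j^+$ this follows from the first line of (8) and $j\le u$. For $g_j^-$ it follows from the second line, Taylor's theorem and $j>v$. Consequently $[g_j^\pm]_j^2\le Cw4^{-js}$. By Lemma 1(b), the averages $g^\pm:=w^{-1}\sum_jg_j^\pm$ satisfy
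$$\|g^\pm\|_t\le C\max_j2^{j(t-s)}\qquad(t\in\mathcal S),$$
where $j$ runs over the respective range. The averaging has removed the factor $\sqrt w$.

**Decomposition of $f$.** Write $f=F^0+F^++F^-$, where
$$F^0:=h-g^+-g^-,\qquad F^+:=I_uf+g^+,\qquad F^-:=f-I_vf+g^- .$$
Lemma 1(c), the preceding bound and $(w+1)\delta\le2$ yield
$$\|F^0\|_s\le C,\qquad\|F^+\|_{s_+}\le C2^{U(s_+-s)},\qquad\|F^-\|_{s_-}\le C2^{V(s_--s)} .$$

The functions $I_uf$, $I_vf$ and $g^\pm$ vanish on $\mathcal N$. Thus $F^0=0$ on $\mathcal N$, and $F^\pm=0$ on $Y$. A point of $X$ outside $\mathcal N$ is within $2^{-V}$ of some $y\in\Gamma$. There $g^+=q_y$ and $g^-=h-q_y$, so $F^0$ vanishes on all of $X$. Applying (2) to the three terms bounds $|Pf|$ as claimed. ∎

**Lemma 5.** *Let Assumption 1 hold and let $M\ge1$. There are $G\ge2$, $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $s_-,s,s_+$ be as in Lemma 4, and let real numbers $j_+\ge0$ and $j_-$ satisfy*
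$$\Psi(s_\pm)+j_\pm(s_\pm-s)\le\Psi(s)-G .\tag{9}$$
*If $e(X;s)\le ME_n(s)$, then at least $cn$ points of $X$ have level in $(j_+,j_-]$.*

*Proof.* Convexity and (9) give
$$j_--j_+\ge\frac G{s_+-s}+\frac G{s-s_-}\ge\frac8\delta .$$
So Lemma 4 applies with $U=\lceil j_+\rceil$ and $V=\lfloor j_-\rfloor$.

Let $0<\theta<1$ and $m:=\lceil\theta n\rceil$. Take $Y$ to be the union of nearly optimal $m$-point sets for $s_-$ and $s_+$. Then $|Y|\le2m$ and
$$e(Y;s_\pm)\le2E_m(s_\pm)\le C\theta^{-b_2}2^{\Psi(s_\pm)}.$$
Lemma 4 and (9) give
$$E_{|Z|}(s)\le C\big(M+\theta^{-b_2}2^{-G}\big)E_n(s).$$
If $2^{-G}\le\theta^{b_2}$, Assumption 1 forces $|Z|\ge c_1n$, where $c_1>0$ does not depend on $\theta$.

On the other hand, $|Z|\le C(4\theta n+|X[V]\setminus X[U]|)$ for $n\ge1/\theta$. Choose $\theta$ with $4C\theta\le c_1/2$, and then choose $G$ and $n_0$ accordingly. ∎

### B.3 Proof of the theorem

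Take $G$ from Lemma 5 and $\tau\ge G+C$, with $C$ from Lemma 3. Any interval on which $\Psi$ has gap at most $G$ is then allowed in the definition of $\kappa_n$. Lemmas 2 and 3 give $\kappa_n=O(\sqrt{\log n})$.

**Upper bound.** Take a partition with $\kappa_n$ intervals and an integer $k\ge1$. At each of its endpoints $t$, choose a $kn$-point rule with error at most $2E_{kn}(t)\le2C_0k^{-b_1}E_n(t)$. Theorem 1 splices these into a rule $A$ with $\#A\le Ckn\kappa_n$. By (1),
$$e(A;s)\le Ck^{-b_1}2^\tau E_n(s)\qquad(s\in\mathcal S).$$
This is at most $E_n(s)$ when $k$ is a large constant.

**Lower bound.** Call an interval $W$ *admissible* if $|W|\le\operatorname{dist}(W,d/2+\mathbb Z)$. If $\mathcal S$ has no critical order, cut it into $O(1)$ admissible intervals. Otherwise, refine geometrically towards the critical orders. This gives $O(\log\log n)$ admissible intervals and $O(1)$ intervals of length at most $1/H$, on which $\Psi$ has gap at most 1. In either case let $R$ be the number of intervals.

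Cut each admissible interval further by applying Lemma 2 to $\Psi$ with gap $G$. The resulting partition of $\mathcal S$ has at least $\kappa_n$ pieces. So there are at least $\kappa_n-2R$ pairs of adjacent pieces that have gap exactly $G$ and lie in the same admissible interval.

For such a pair, let $s$ be the common endpoint. Let $-j_-$ and $-j_+$ be the slopes of the left and right chords, and let $s_-$ and $s_+$ be points where the two gaps are attained. Then $j_+\ge0$, the hypothesis on $s_+-s_-$ holds by admissibility, and (9) holds with equality.

Chord slopes increase from left to right, so the ranges $(j_+,j_-]$ of different pairs are disjoint. Lemma 5 now gives
$$N_n^\circ\ge cn(\kappa_n-2R).$$
Assumption 1 also gives $N_n^\circ\ge cn$. When $R=O(1)$, the two bounds together yield $N_n^\circ\ge c'n\kappa_n$. ∎

## C Proof of Theorem 3

The function $b$ is nondecreasing, so Assumption 1 holds with $b_1=b(s_0)$ and $b_2=b(r)$. By Lemma 3, $\Psi=-b\log n+O(1)$. Letting $n\to\infty$ shows that $b$ is concave and Lipschitz.

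Call $s$ *regular* if it is a noncritical interior point of $\mathcal S$ at which $b'(s)$ exists and is positive. For such $s$ and $0<\epsilon<b'(s)$, choose $s_\pm$ so close to $s$ that the hypothesis of Lemma 4 holds and both difference quotients of $b$ are within $\epsilon/2$ of $b'(s)$. Then (9) holds for large $n$ with
$$j_\pm=(b'(s)\mp\epsilon)\log n .$$
For finitely many distinct values of $b'$, the ranges $(j_+,j_-]$ are disjoint if $\epsilon$ is small. Lemma 5 therefore gives the following statement, in which $c$ depends on $M$ but not on the orders.

$(\ast)$ *Fix $k$ regular orders with distinct values of $b'$. For all large $n$, any set $X$ with $e(X;s)\le ME_n(s)$ at these orders has at least $ckn$ points.*

(a) If $b$ is piecewise affine, then $\kappa_n=O(1)$ for large $\tau$, and Theorem 2 applies. Otherwise $b'$ takes infinitely many values at regular orders, and $(\ast)$ applies with every $k$.

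(b) Let $b''\le-c<0$ on an interval $W$. On any interval $K$ allowed in the definition of $\kappa_n$, the convex function $-b\log n$ has gap $O(1)$. Its gap on $K\cap W$ is no larger, and is at least $c|K\cap W|^2(\log n)/8$. Hence $\kappa_n\ge c'\sqrt{\log n}$, and Theorem 2 applies.

(c) Sufficiency is Corollary 1(b). For necessity, the uniform boundedness principle shows that for each $s\in S$ there is an integer $M$ with $e(P_n;s)\le ME_n(s)$ for all $n$. By $(\ast)$ and strict concavity, each $M$ serves only finitely many regular orders. All but countably many orders are regular, so $S$ is at most countable. ∎

## D Proofs of Theorems 4 and 5

### D.1 Errors and dyadic partitions

Put $J_s(Q):=2^{-j(Q)a}P(Q)$. Both examples satisfy $P(\frac12Q)\ge cP(Q)$ for all dyadic cubes $Q$.

**Lemma 6.** *(a) Let $\mathcal F$ be a family of disjoint dyadic cubes whose union has full $P$-measure. Let $\mathcal F_0\subset\mathcal F$ be finite and contain all members of positive level. Then the rule $Af:=\sum_{Q\in\mathcal F_0}\int_QI_{j(Q)}f\,dP$ satisfies $\#A\le C|\mathcal F_0|$ and $e(A;s)^2\le C\sum_{Q\in\mathcal F}J_s(Q)^2$.*

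*(b) Suppose that $P(\frac12Q)\ge cP(Q)$ for all dyadic cubes. If $\mathcal G$ is a family of disjoint dyadic cubes containing no point of $X$, then $e(X;s)^2\ge c'\sum_{Q\in\mathcal G}J_s(Q)^2$.*

*Proof.* (a) Let $\mathcal R$ consist of the proper dyadic subcubes of the members of $\mathcal F_0$ and all dyadic subcubes of the other members. Then
$$Pf-Af=\sum_{Q\in\mathcal R}L_Qf,\qquad L_Qf:=\int_Q\Delta_{j(Q)}f\,dP,\qquad|L_Qf|\le J_s(Q)\,2^{j(Q)a}\omega_Q(f).\tag{10}$$
Summing level by level gives $\sum_{Q'\subset Q}J_s(Q')^2\le CJ_s(Q)^2$. Now apply Cauchy–Schwarz and Lemma 1(a).

(b) Let $\zeta_Q\ge0$ be a rescaled copy of a fixed smooth function, supported inside $Q$ and equal to 1 on $\frac12Q$. Over any finite subfamily of $\mathcal G$, put $f=\sum J_s(Q)2^{-j(Q)a}\zeta_Q$. Then $f|_X=0$ and $Pf\ge c\sum J_s(Q)^2$, while $\|f\|_s^2\le C\sum J_s(Q)^2$ by Lemma 1(b). ∎

### D.2 Proof of Theorem 4

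Let $F(\gamma)$ be the left side of (3), and put $\pi_\gamma:=p^{1/\gamma}/(p^{1/\gamma}+(1-p)^{1/\gamma})$. Then $F(1)=0$, and $F'(\gamma)$ is $d$ times the binary entropy of $\pi_\gamma$. As $\gamma$ increases, $\pi_\gamma$ moves from $p$ towards $\frac12$ with nonzero speed. So $F'>0$ and $F''>0$. It follows that $\gamma(s)$ is well defined and smooth, with $\gamma'>0$ and $\gamma''<0$.

Let $\mu_s$ be the Bernoulli measure with parameter $\pi_{\gamma(s)}$. By (3),
$$J_s(Q)=\mu_s(Q)^{\gamma(s)} .$$
For $m\ge2$, let $\mathcal F_s(m)$ be the partition of $[0,1)^d$ into maximal dyadic cubes with $\mu_s(Q)\le1/m$. Put $\rho:=\min(p,1-p)^d$. Each member has $\mu_s(Q)\ge\rho/m$ and level at least $\log m/\log(1/\rho)$. Hence there are between $m$ and $m/\rho$ members, each with $J_s(Q)\asymp m^{-\gamma(s)}$.

**Deterministic rules.** Lemma 6(a) gives a rule with $O(m)$ points and error $O(m^{1/2-\gamma(s)})$. Conversely, any $n$-point set misses at least $n$ members of $\mathcal F_s(2n)$. By Lemma 6(b), $E_n(s)\asymp n^{1/2-\gamma(s)}$. The remaining deterministic claims follow from Theorem 3.

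**Random rules: upper bounds.** Use (10) with $\mathcal F=\mathcal F_0=\mathcal F_s(m)$, and put $\sigma^2:=\sum_{Q\in\mathcal R}J_s(Q)^2\le Cm^{1-2\gamma(s)}$. Draw $m$ independent cubes from $\mathcal R$ with probabilities $J_s(Q)^2/\sigma^2$, and add to $Af$ the average of $\sigma^2L_Qf/J_s(Q)^2$ over the draws. The resulting rule is unbiased and has $O(m)$ points. By Lemma 1(a), its variance is at most
$$\frac{\sigma^2}m\sum_{Q\in\mathcal R}\frac{(L_Qf)^2}{J_s(Q)^2}\le Cm^{-2\gamma(s)}\|f\|_s^2 .$$
Take $m$ to be a large constant multiple of $n$ and apply Theorem 1. This gives the required single rule with $O(n\sqrt{\log n})$ points.

**Random rules: lower bounds.** Testing a random rule on $2^{-j(Q)a}\zeta_Q$ shows that
$$e(A;s)\ge c\,m^{-\gamma(s)}\Pr(A\text{ has no point in }Q)\qquad(Q\in\mathcal F_s(m)).\tag{11}$$
If $\#A\le n$ and $m=2n$, one of these probabilities is at least $\frac12$. So the rate $n^{-\gamma(s)}$ is optimal.

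Now suppose that $e(A;s)\le Mn^{-\gamma(s)}$ for all $s\in\mathcal S$. Take $m=\lceil\theta n\rceil$ with a small constant $\theta$, and let $n$ be large. By (11), every member of every $\mathcal F_s(m)$ contains a point of $A$ with probability at least $\frac12$.

Let $h:=\lfloor\log m/\log(1/\rho)\rfloor$. Let $\Lambda_s$ be the set of points for which the frequency of ones among the first $h$ digits of the first coordinate is within $h^{-1/2}$ of $\pi_{\gamma(s)}$. Chebyshev's inequality gives $\mu_s(\Lambda_s)\ge\frac34$. So $\Lambda_s$ is a union of at least $3m/4$ members of $\mathcal F_s(m)$, and it contains at least $3m/8$ points of $A$ in expectation.

Since $\pi_{\gamma(s)}$ sweeps a nondegenerate interval, we can choose at least $c\sqrt h$ orders whose sets $\Lambda_s$ are disjoint. Therefore $\#A\ge c'n\sqrt{\log n}$. ∎

### D.3 Proof of Theorem 5

Let $R_0:=[-1,1)^d$ and $R_k:=[-2^k,2^k)^d\setminus[-2^{k-1},2^{k-1})^d$ for $k\ge1$. The shell $R_k$ contains $\asymp2^{(k+j)d}$ cubes of level $j$, and the sum of $J_s(Q)^2$ over them is $\asymp4^{-ks_*-js}$.

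Given numbers $n_k\ge0$, finitely many of them nonzero, partition each $R_k$ at the least level that has at least $2n_k$ cubes. The total sum of $J_s(Q)^2$ is then comparable to
$$\Sigma_s:=\sum_{k\ge0}4^{k(s-s_*)}(n_k+2^{kd})^{-2s/d}.$$
By Lemma 6(a), some rule with $O(\sum_kn_k)$ points has squared error $O(\Sigma_s)$. By Lemma 6(b), $e(X;s)^2\ge c\Sigma_s$ when $n_k=|X\cap R_k|$.

It suffices to treat large $n$. Set
$$K:=\lfloor(\log n)/d\rfloor,\qquad D:=\min\{K,\lceil1/|s-s_*|\rceil\},\qquad\mathcal E:=n^{-\min(s,s_*)/d}D^{1/2+s/d}.$$
For $0\le k\le K$, put $i:=k$ if $s\le s_*$ and $i:=K-k$ otherwise. Then
$$4^{k(s-s_*)}n^{-2s/d}\asymp n^{-2\min(s,s_*)/d}\,4^{-i|s-s_*|}.$$

**The minimal error.** Take $n_k=nD/(D+i)^2$ for $k\le K$, and $n_k=0$ otherwise. Then $\sum_kn_k\le2n$. The shells with $k>K$ contribute $O(n^{-2s_*/d})$ to $\Sigma_s$, and
$$\sum_{i=0}^K4^{-i|s-s_*|}(1+i/D)^{4s/d}\le CD .$$
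Hence $\Sigma_s\le C\mathcal E^2$. Rescaling $n$ by a constant gives $E_n(s)\le C\mathcal E$.

For the converse, consider any collection of at least $D/2$ shells with $i\le2D$ and $K-k\ge D/2$. Suppose that together they contain at most $\theta n$ points of $X$. Then at least half of them have $n_k\le4\theta n/D$, and all of them have $2^{kd}\le n2^{-D/2}$. Therefore
$$e(X;s)\ge c\,(\theta+D2^{-D/2})^{-s/d}\,\mathcal E .\tag{12}$$
Such a collection always exists: take $i\le D/2$ if $s\le s_*$, and $D/2\le i\le D$ otherwise. With $\theta=1$ we obtain $E_n(s)\ge c\mathcal E$. This proves (4), which implies Assumption 1.

**Upper bound on the price.** Cut $\mathcal S$ at $s_*$ and at the points $s_*\pm2^{-l}$ with $1\le2^l\le K$. On each piece $\log D$ varies by $O(1)$, so $\psi_n$ is within $O(1)$ of an affine function. Thus $\kappa_n=O(\log\log n)$ for large $\tau$, and $\kappa_n=O(1)$ if $s_*\notin\mathcal S$. The upper bounds follow from Theorem 2.

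**Lower bound on the price.** Let $s_*\in\mathcal S$, and suppose that $e(X;s)\le ME_n(s)$ on $\mathcal S$. Fix a side of $s_*$ on which $\mathcal S$ has interior points. For each power of two $D$ with $D_0\le D\le K/4$, take $s$ on that side with $|s-s_*|=1/D$.

The shells with $D\le i<2D$ form a collection to which (12) applies. If the constant $\theta$ is small enough and the constant $D_0$ is large enough, (12) and $E_n(s)\le C\mathcal E$ force these shells to contain more than $\theta n$ points. The collections are disjoint for different $D$, and their number is of order $\log K\asymp\log\log n$. Hence $|X|\ge cn\log\log n$. ∎
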